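\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}

\title{A short proof of the verification theorem\\ for control band policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Lakner and Reed for the discounted impulse control of a L\'evy process with finite mean, under fixed plus proportional transfer costs. We lower the running cost so that the candidate value function becomes the cost of never intervening, and then add the interventions of a policy one at a time. The proof uses neither It\^o's formula nor a transversality condition, and it removes the original admissibility and growth assumptions. For compound Poisson processes we require the variational inequality at the two ends of the band as well. This requirement is implicit in the original proof, holds automatically for continuous running costs, and is shown to be necessary for the conclusion.
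\end{abstract}

\section{Introduction}

In the cash management problem, a randomly fluctuating balance generates an opportunity cost. It can be corrected by deposits and withdrawals, each of which carries a fixed and a proportional charge. A control band policy leaves the balance alone inside an interval $(a,b)$, and resets it to one of two interior levels when it exits. Lakner and Reed \cite[Theorem 3.1]{LR} consider a balance driven by a L\'evy process with finite mean. Their main result is that a band policy is optimal whenever a piecewise smooth function $f$ satisfies the associated quasi-variational inequalities, and that $f$ is then the value function.

Their proof extends It\^o's formula to $f$, which requires an occupation time lemma for arbitrary controlled processes. It applies the formula between interventions, localizes the resulting martingales, and passes to three successive limits. The limits rely on an admissibility condition on the policy and a growth condition on the opportunity cost $\phi$. A separate renewal argument shows that the interventions of the band policy do not accumulate.

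Our proof needs none of these steps. Let $\A$ be the generator and $\lambda$ the discount rate, and replace $\phi$ by the smaller cost $h=\lambda f-\A f$. Let $J_n$ be the cost, computed with $h$, of making only the first $n$ transfers of a given policy. For a policy of finite true cost $I$ with intervention times $\tau_n$, we show that
\[
f(x)=J_0\le J_1\le\cdots\le J_n\le I+\mathrm{const}\cdot E_x\big[e^{-\lambda\tau_{n+1}}\big].
\]
The first equality concerns only the uncontrolled process. Each comparison of $J_{n-1}$ with $J_n$ is one use of the strong Markov property. The last inequality holds path by path, because $h-\lambda f$ is bounded. For the band policy all the $J_n$ are equal, which shows both that its interventions do not accumulate and that it is optimal.

We obtain optimality among all policies, for any Borel $\phi\ge0$ for which the hypotheses on $f$ hold. One hypothesis has to be made explicit. The statement in \cite{LR} imposes no inequality on $\A f-\lambda f+\phi$ at $a$ and $b$, but its proof uses one whenever there is no Brownian component. We need it only for compound Poisson processes, and Section \ref{Sec::Example} shows that the conclusion is false whenever it fails for such a process. Thus Theorem \ref{main} covers every case in which the original statement is true.

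Quasi-variational inequalities for impulse control are due to Bensoussan and Lions \cite{BL}. Band policies for Brownian motion were studied by Constantinides and Richard \cite{CR}, Harrison, Sellke and Taylor \cite{HST}, and Dai and Yao \cite{DY}. {\O}ksendal and Sulem \cite[Theorem 6.2]{OS} give a verification theorem for jump diffusions based on It\^o's formula. The work closest to ours in method is that of Christensen \cite[Lemma 2.1 and Proposition 2.2]{C}. He removes the running cost by means of its resolvent and the strong Markov property, and then applies optional sampling to a superharmonic function. His argument is short, but superharmonicity, a transversality condition and non-accumulation of the interventions are among its hypotheses, so they would still have to be proved here. It also requires the cost of never intervening to be finite, which fails here if, for instance, $\phi$ is quadratic and the jumps have infinite variance. We borrow his use of the resolvent, applied to $h$ rather than to $\phi$. Representing a value function as a potential is familiar in optimal stopping \cite{MS}, and truncating a policy after $n$ interventions is standard \cite[Chapter 7]{OS}. Smooth approximation of $f$ also appears in the appendix of \cite{LR}. Our contribution is to combine these devices in the chain above, where the passage to the limit needs no further hypothesis.

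\section{The Model}
\label{Sec::Model}

We keep the notation of \cite{LR}. Let $Y$ be a L\'evy process with respect to a filtration $(\F_t)$ satisfying the usual conditions. Under $P_x$ it starts at $x$, and we put $Z_t=Y_t-Y_0$. By the L\'evy--Khintchine formula, $E[e^{iuZ_t}]=e^{t\psi(u)}$ with
\[
\psi(u)=-\frac{\sigma^2u^2}{2}+i\mu u+\int_\R\big(e^{iuy}-1-iuy1_{\{|y|<1\}}\big)\,\nu(dy).
\]
The only assumption on the triplet is
\begin{equation}
\int_{\{|y|\ge1\}}|y|\,\nu(dy)<\infty. \label{moment}
\end{equation}
It makes $Z$ the sum of a square-integrable L\'evy process and an integrable compound Poisson process, so that $E|Z_t|\le\mathrm{const}\cdot(1+t)$. By a \emph{compound Poisson} process we always mean one without drift, and we include the constant process.

We quote two further textbook facts.
\begin{itemize}
\item[(F1)] If $\tau$ is a stopping time, then on $\{\tau<\infty\}$ the process $(Y_{\tau+t}-Y_\tau)_{t\ge0}$ is independent of $\F_\tau$ and has the law of $Z$ \cite[Chapter I, Theorem 32]{P}.
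\item[(F2)] If $\sigma\ne0$ or $\nu(\R)=\infty$, then the law of $Z_t$ has no atoms for any $t>0$ \cite[Theorem 27.4]{S}.
\end{itemize}

A \emph{policy} $(T,\Xi)$ consists of stopping times $\tau_1,\tau_2,\dots$ with values in $[0,\infty]$, and $\F_{\tau_n}$-measurable transfers $\xi_n$. The times increase, strictly so while they are finite, and $\xi_n\neq0$ exactly when $\tau_n<\infty$. The balance produced by the first $n$ transfers, and the balance produced by all of them, are
\[
X^n_t=Y_t+\sum_{i=1}^n\xi_i1_{\{\tau_i\le t\}},\qquad
X_t=Y_t+\sum_{i=1}^\infty\xi_i1_{\{\tau_i\le t\}}.
\]
A transfer $\xi$ costs $g(\xi)=C+c\xi$ if $\xi>0$ and $g(\xi)=D-d\xi$ if $\xi<0$, where $C,D>0$ and $c,d\ge0$. We set $g(0)=0$. Given $\lambda>0$ and a Borel function $\phi:\R\to[0,\infty)$, the cost of the policy is
\[
I(x,T,\Xi)=E_x\left[\int_0^\infty e^{-\lambda t}\phi(X_t)\,dt+\sum_{i=1}^\infty e^{-\lambda\tau_i}g(\xi_i)\right].
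\]
Any term carrying a factor $e^{-\lambda\tau}$ is zero on $\{\tau=\infty\}$. Since every transfer costs at least $\min\{C,D\}$,
\begin{equation}
E_x\left[\sum_{i=1}^\infty e^{-\lambda\tau_i}g(\xi_i)\right]<\infty
\quad\Longrightarrow\quad \tau_n\to\infty\ \text{ a.s.} \label{noacc}
\end{equation}
If the expectation in (\ref{noacc}) is infinite, the cost is infinite and $X$ need not be defined.

In \cite{LR} a policy is called \emph{admissible} if $e^{-\lambda t}|X_t|$ is bounded by a constant, and the value function $V(x)$ is the infimum of $I(x,T,\Xi)$ over admissible policies. It is also assumed there that $|x|\le K_1\phi(x)+K_2$ for some constants $K_1,K_2>0$. We do not assume this growth condition.

\section{Main Results}
\label{Sec::Main}

The theorem involves the operators $MF(x)=\inf_{\eta\ne0}\{F(x+\eta)+g(\eta)\}$ and
\[
\A F(x)=\frac{\sigma^2}{2}F''(x)+\mu F'(x)+\int_\R\big[F(x+y)-F(x)-F'(x)y1_{\{|y|<1\}}\big]\,\nu(dy).
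\]
If $F'$ is bounded by $L$ and has Lipschitz constant $L$, then
\begin{equation}
\big|F(x+y)-F(x)-F'(x)y1_{\{|y|<1\}}\big|\le L\min\{y^2,|y|\}, \label{taylor}
\end{equation}
and the right-hand side is $\nu$-integrable by (\ref{moment}). For such $F$ the function $\A F$ is therefore bounded. It is defined wherever $F''$ exists, and everywhere if $\sigma=0$.

Given $a<\alpha\le\beta<b$, the \emph{band policy} $(T^*,\Xi^*)$ is defined recursively by $\tau^*_0=0$ and
\begin{equation}
\tau_n^*=\inf\{t\ge\tau^*_{n-1}:X^{n-1}_t\notin(a,b)\},\qquad
\xi_n^*=\begin{cases}\alpha-X^{n-1}_{\tau_n^*},&\text{if }X^{n-1}_{\tau_n^*}\le a,\\[2pt]
\beta-X^{n-1}_{\tau_n^*},&\text{if }X^{n-1}_{\tau_n^*}\ge b.\end{cases} \label{band}
\end{equation}
On $\{\tau_n^*<\infty\}$, $n\ge1$, right-continuity shows that one of the two cases occurs and that $\tau^*_{n+1}>\tau^*_n$. Hence this is a policy.

\begin{theorem}\label{main}
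Assume {\rm(\ref{moment})}. Let $a<\alpha\le\beta<b$, and let $f:\R\to(0,\infty)$ belong to $C^1(\R)\cap C^2(\R\setminus\{a,b\})$, with $f''$ bounded on $\R\setminus\{a,b\}$. Suppose that
\begin{itemize}
\item[(i)] $\A f-\lambda f+\phi=0$ on $(a,b)$;
\item[(ii)] $f\le Mf$ on $(a,b)$;
\item[(iii)] $\A f-\lambda f+\phi\ge0$ on $\R\setminus[a,b]$;
\item[(iv)] $f(a)=Mf(a)=f(\alpha)+g(\alpha-a)$ and $f(b)=Mf(b)=f(\beta)+g(\beta-b)$;
\item[(v)] $f'=-c$ on $(-\infty,a]$ and $f'=d$ on $[b,\infty)$;
\item[(vi)] if $Y$ is compound Poisson, the inequality in (iii) also holds at $a$ and $b$.
\end{itemize}
Then, for every $x\in\R$ and every policy $(T,\Xi)$, admissible or not,
\[
I(x,T^*,\Xi^*)=f(x)\le I(x,T,\Xi).
\]
Moreover, the band policy is admissible, so $V=f$.
\end{theorem}

Conditions (i)--(v) are those of \cite{LR}. When $\sigma=0$, the function $\A f$ is continuous by (\ref{taylor}), so (vi) follows from (i) if $\phi$ is continuous at $a$ and $b$.

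Put $h=\lambda f-\A f$, except that we set $h(a)=h(b)=0$ when $Y$ is not compound Poisson. Since $f'$ is bounded and Lipschitz, there is a constant $B$ such that
\begin{equation}
|h-\lambda f|\le B,\qquad\text{and in particular}\qquad h\ge-B. \label{hB}
\end{equation}
Conditions (i), (iii) and (vi) give
\begin{equation}
h\le\phi\ \text{ on }\R,\qquad h=\phi\ \text{ on }(a,b). \label{hphi}
\end{equation}

The proof rests on two lemmas, neither of which involves a policy.

\begin{lemma}\label{jump}
For all $z,\xi\in\R$ we have $f(z)\le f(z+\xi)+g(\xi)$. Equality holds if $z\le a$ and $z+\xi=\alpha$, and also if $z\ge b$ and $z+\xi=\beta$.
\end{lemma}

\noindent{\bf Proof:} For $z\in(a,b)$ this is (ii). Let $z\le a$ and put $y=z+\xi$. If $y\le a$, then $f(z)-f(y)=c\xi\le g(\xi)$ by (v). If $y>a$, then by (v) and (iv),
\[
f(z)=f(a)+c(a-z)\le f(y)+g(y-a)+c(a-z)=f(y)+g(\xi),
\]
with equality for $y=\alpha$. The case $z\ge b$ is symmetric.\hfill$\bullet$

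\begin{lemma}\label{res}
Write $RF(z)=E\int_0^\infty e^{-\lambda t}F(z+Z_t)\,dt$. Then $f=Rh$ on $\R$.
\end{lemma}

\noindent{\bf Proof:} For $F(z)=e^{iuz}$ we have $\A F=\psi(u)F$ and $RF=F/(\lambda-\psi(u))$, so
\begin{equation}
F=R(\lambda F-\A F). \label{smooth}
\end{equation}
Fourier inversion extends this classical identity to every $F\in C_c^\infty(\R)$. Fubini's theorem applies because (\ref{taylor}) holds for $e^{iuz}$ with $L=1+u^2$, while $\widehat F$ decays rapidly.

Apply (\ref{smooth}) to $F_k(z)=\chi(z/k)\,(f*\rho_k)(z)$, where $\chi\in C_c^\infty(\R)$ equals $1$ near $0$ and $\rho_k$ is a smooth probability density supported in $[-1/k,1/k]$. The first two derivatives of $f*\rho_k$ are $f'*\rho_k$ and $f''*\rho_k$, and $f*\rho_k=O(k)$ on the support of $\chi(\cdot/k)$. Hence $F_k'$, $F_k''$ and $F_k(z)/(1+|z|)$ are bounded uniformly in $k$. Also $F_k\to f$ and $F_k'\to f'$ everywhere, and $F_k''\to f''$ off $\{a,b\}$.

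By (\ref{taylor}), the functions $\lambda F_k-\A F_k$ are therefore dominated by $\mathrm{const}\cdot(1+|z|)$ and converge to $h$ off $\{a,b\}$. If $Y$ is compound Poisson, then $\sigma=0$ and they converge to $h$ everywhere. Since $E|Z_t|\le\mathrm{const}\cdot(1+t)$, dominated convergence in (\ref{smooth}) proves the lemma, provided that in all other cases
\[
P\big[z+Z_t\in\{a,b\}\big]=0\quad\text{for almost every }t.
\]
If $\sigma\ne0$ or $\nu(\R)=\infty$, this is (F2). Otherwise $Z_t=\gamma t+N_t$ with $\gamma\ne0$ and $N$ compound Poisson. The atoms of $N_t$ lie in a countable set independent of $t$, consisting of $0$ and the atoms of the convolution powers of $\nu$. So the probability vanishes for all but countably many $t$.\hfill$\bullet$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}:} Fix $x$ and a policy, and set
\[
J_n=E_x\left[\int_0^\infty e^{-\lambda t}h(X^n_t)\,dt+\sum_{i=1}^ne^{-\lambda\tau_i}g(\xi_i)\right],\qquad n\ge0.
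\]
Since $h\ge-B$, this and all expectations below are well defined in $(-\infty,\infty]$. Lemma \ref{res} says that $J_0=f(x)$.

\medskip
\noindent\emph{Step 1: one more transfer never lowers $J_n$.} The paths $X^{n-1}$ and $X^n$ agree before $\tau_n$. At time $\tau_n$ they equal $\zeta=X^{n-1}_{\tau_n}$ and $\zeta+\xi_n$ respectively, and afterwards both follow the increments of $Y$. Let
\[
G=\int_0^{\tau_n}e^{-\lambda t}h(X^{n-1}_t)\,dt+\sum_{i<n}e^{-\lambda\tau_i}g(\xi_i)
\]
be their common cost before $\tau_n$. Conditioning on $\F_{\tau_n}$ and using (F1) and Lemma \ref{res}, we get
\[
J_{n-1}=E_x\big[G+e^{-\lambda\tau_n}f(\zeta)\big],\qquad
J_n=E_x\big[G+e^{-\lambda\tau_n}\{f(\zeta+\xi_n)+g(\xi_n)\}\big].
\]
By Lemma \ref{jump}, $J_{n-1}\le J_n$, with equality for the band policy. Thus $J_n\ge f(x)$ for every policy, and $J_n=f(x)$ for the band policy.

\medskip
\noindent\emph{Step 2: every policy costs at least $f(x)$.} We may assume $I(x,T,\Xi)<\infty$, so that $\tau_n\to\infty$ by (\ref{noacc}). Apply Lemma \ref{jump} to each of the finitely many transfers by which $X_t$ differs from $X^n_t$. This gives $f(X^n_t)\le f(X_t)+\sum_{i>n}g(\xi_i)1_{\{\tau_i\le t\}}$. Since $X^n_t=X_t$ for $t<\tau_{n+1}$, it follows from (\ref{hB}) that
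\[
h(X^n_t)\le h(X_t)+\lambda\sum_{i>n}g(\xi_i)1_{\{\tau_i\le t\}}+2B\,1_{\{\tau_{n+1}\le t\}}.
\]
Integration against $e^{-\lambda t}dt$ turns the middle term into $\sum_{i>n}e^{-\lambda\tau_i}g(\xi_i)$, which is exactly the transfer cost omitted from $J_n$. As $h\le\phi$, we obtain
\[
f(x)\le J_n\le I(x,T,\Xi)+\frac{2B}{\lambda}E_x\big[e^{-\lambda\tau_{n+1}}\big].
\]
The last term tends to $0$ as $n\to\infty$.

\medskip
\noindent\emph{Step 3: the band policy costs at most $f(x)$.} For this policy, $J_n=f(x)$ and $h\ge-B$ give $E_x\big[\sum_{i\le n}e^{-\lambda\tau^*_i}g(\xi^*_i)\big]\le f(x)+B/\lambda$ for all $n$. Hence $\tau_n^*\to\infty$ by (\ref{noacc}), and for each $t$ we have $X^n_t=X_t$ for all large $n$. By Fatou's lemma,
\begin{equation}
E_x\left[\int_0^\infty e^{-\lambda t}h(X_t)\,dt+\sum_{i=1}^\infty e^{-\lambda\tau^*_i}g(\xi^*_i)\right]\le\liminf_{n\to\infty}J_n=f(x). \label{fatou}
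\end{equation}
By construction $X$ stays in $(a,b)$. So the policy is admissible, and by (\ref{hphi}) the left-hand side of (\ref{fatou}) is $I(x,T^*,\Xi^*)$.\hfill$\bullet$

\section{An Example}
\label{Sec::Example}

This section is not needed for the proof above. It shows that condition (vi) is necessary for the conclusion $V=f$, and that it does not follow from the hypotheses listed in \cite{LR}.

\begin{proposition}\label{nec}
Let $Y$ be compound Poisson, and assume all hypotheses of Theorem \ref{main} except (vi). If $\A f(x)-\lambda f(x)+\phi(x)<0$ for some $x\in\{a,b\}$, then $V(x)<f(x)$.
\end{proposition}

\noindent{\bf Proof:} The assumption reads $\phi(x)<h(x)$. Start at $x$, let $\theta\in(0,\infty]$ be the first jump time of $Y$, and use the rule (\ref{band}) with $\tau_0^*=\theta$ in place of $\tau_0^*=0$. Every transfer is still an equality case of Lemma \ref{jump}. The derivation of (\ref{fatou}) did not use (vi), so (\ref{fatou}) holds for this policy. Now $X_t=x$ for $t<\theta$ and $X_t\in(a,b)$ for $t\ge\theta$. The policy is therefore admissible, and its cost is at most
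\[
f(x)-\big(h(x)-\phi(x)\big)\,E_x\left[\int_0^\theta e^{-\lambda t}dt\right],
\]
which is less than $f(x)$.\hfill$\bullet$

\bigskip
For a concrete instance, take $C=D=2$, $c=d=0$, $a=-\pi$, $\alpha=\beta=0$, $b=\pi$, and
\[
f(z)=\begin{cases}2-\cos z,&\text{if }|z|\le\pi,\\ 3,&\text{if }|z|>\pi.\end{cases}
\]
This function has the required smoothness and $Mf\equiv3$, so (ii), (iv) and (v) hold. Let $Y$ be any compound Poisson process satisfying (\ref{moment}) with $\nu(\R)\le\lambda/2$. Then $\A f(z)=\int[f(z+y)-f(z)]\,\nu(dy)$ is at most $\lambda$ in absolute value. Hence $0\le h\le4\lambda$ and $h(\pm\pi)\ge2\lambda$. Define
\[
\phi(z)=\begin{cases}h(z),&\text{if }|z|<\pi,\\ 0,&\text{if }|z|=\pi,\\ 2\lambda|z|,&\text{if }|z|>\pi.\end{cases}
\]
Conditions (i) and (iii) hold, as does the growth condition of \cite{LR}. Nevertheless $V(\pm\pi)<f(\pm\pi)$ by Proposition \ref{nec}.

\end{document}
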